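# Classical Shadow Tomography with a Locally Scrambled Quench: An Energy-Conservation Bound and Its Saturation on Large-Qudit Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classical shadow tomography in which one time-independent local Hamiltonian acts for a time $t\ge1$, without ancillas, between two independent layers of random on-site gates. For every bounded finite-range Hamiltonian on a chain of $N$ qudits, and for every estimator, predicting the fidelity with a cat state requires $\Omega(e^{cN/t})$ copies. In $D$ dimensions the bound is $\Omega(e^{cN/t^D})$ under a non-degeneracy condition, and it allows van der Waals tails. The cause is energy conservation. We then show that the one-dimensional bound is attained when each qudit consists of a sufficiently large but fixed number of qubits. Quenches of critical transverse-field Ising chains, occasionally cut into segments, give an unbiased estimator with variance $O(e^{CN/t})\operatorname{Tr}O^2$ for all states and observables. After a time linear in $N$ the variance is at most $5\operatorname{Tr}O^2$, within a constant of the global Clifford bound. On these chains the optimal sample complexity of fidelity estimation is therefore $e^{\Theta(N/t)}$, up to constant prefactors.

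## I. Introduction

Classical shadow tomography [1] predicts properties of an unknown state from measurements in random bases. Global Clifford measurements estimate any observable $O$ with variance at most $3\operatorname{Tr}O^2$, so the cost of a fidelity does not grow with the system size $N$. On-site measurements are much easier to perform, but they can require exponentially many copies.

Hu, Choi and You [2] connected these limits through *locally scrambled* ensembles, whose reconstruction map depends only on the entanglement feature of the snapshots. For small circuits of depth $L$ they fitted the variance of a GHZ fidelity to $\exp[cN/(L+1)^\alpha]$, and left open whether the law survives in large systems. For analog hardware they proposed placing a fixed Hamiltonian evolution between two layers of random on-site gates.

Circuits are now known to beat the fitted law. Logarithmic depth suffices for brickwork circuits on average over local bases of the input [3]. For two-layer block circuits it suffices on all inputs, with small bias [4] or none [5].

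Hamiltonian evolution is less well understood. Several shadow protocols use it, with or without ancillas [6–9], but they do not determine the optimal relation between time and sample complexity. Two works are closest to ours. Cui *et al.* [10] proved that constant-local Hamiltonian evolutions cannot form accurate unitary 2-designs, because the energy of a random product state survives the evolution. Tirrito, Turkeshi and Sierant [11] found numerically that participation entropies relax roughly as $1/t$ under Hamiltonian dynamics, and attributed this to energy conservation. Neither result bounds the sample complexity of shadows, for which a design is not necessary [5].

In this work, we prove that a law of the form proposed in Ref. [2] governs the Hamiltonian protocol, with optimal exponent $\alpha=1$ on chains of large fixed local dimension.

The lower bound holds for every local dimension and develops the observation of Ref. [10]. A region of linear size proportional to $t$ approximately keeps its energy up to time $t$. The two branches of a randomly rotated cat state have different energies in each such region. The readout therefore gains information about the branch from about $N/t^D$ regions, and this hides the relative phase exponentially well. In one dimension, polynomial sample complexity requires $t=\Omega(N/\log N)$, exponentially longer than for circuits.

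The matching protocol needs no chaos. It uses a free-fermion chain, whose conserved densities spread ballistically.

Sec. II states the results and develops the two general tools. Sec. III constructs the optimal protocol, and Sec. IV discusses its scope. The longer derivations are in the appendices.

## II. Theoretical Framework

### A. Quench Protocol and Main Results

Consider $N$ qudits of dimension $d$. Each copy of $\rho$ is rotated by
$$U=V'U_0V,\qquad U_0=e^{-iHt},$$
and measured in the computational basis. The outcome $b$ defines the snapshot $\hat\sigma=U^\dagger|b\rangle\langle b|U$. The Hamiltonian may be random. The layers $V,V'$ are independent of $H$ and consist of independent on-site gates from a unitary 3-design, such as the Haar measure or, for $d=2^m$, the Clifford group [12]. Shorter times are included by scaling $H$.

We write $\tau$ for the normalized trace. Every operator decomposes uniquely as $O=\sum_AO_A$, where $O_A$ is the identity outside $A$ and has zero partial trace on each site of $A$. We take $H_\emptyset=0$, and call $H$ *$k$-body* if $H_X=0$ for $|X|>k$.

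Let $|\alpha\rangle,|\beta\rangle$ be one-qudit states with real overlap and $\langle\alpha|\beta\rangle^2\le1/2$. Define
$$|\mathrm{cat}_\pm\rangle=\frac{|\alpha\rangle^{\otimes N}\pm i|\beta\rangle^{\otimes N}}{\sqrt2},\qquad \chi=\frac{d\langle\alpha|\beta\rangle^2-1}{d-1}\in[-1,\tfrac12].$$

**Theorem 1 (lower bound).** *Let $N\ge2$ and $t\ge1$. Suppose that all Hamiltonians used satisfy (a), or that all satisfy (b).*

*(a) The system is an open chain ($D=1$), each $H_X$ lies within $k$ consecutive sites, $\sum_{X\ni x}\|H_X\|\le1$ for all $x$, and $\chi\ge-1/2$.*

*(b) The system is a cube in $\mathbb Z^D$, $H$ is $k$-body, and for all $x$*
$$\sum_{X\ni x}(1+\operatorname{diam}X)\|H_X\|\le1,\qquad \sum_{X\ni x}(1-\chi^{|X|})\,\tau(H_X^2)\ge g>0 .$$

*Then any procedure that, for every $\rho$, estimates $\langle\mathrm{cat}_+|\rho|\mathrm{cat}_+\rangle$ within $1/4$ with probability $2/3$ uses*
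$$M\ge c\,e^{cN/t^D}$$
*copies. Here $c>0$ depends only on $d,k$ and, in case (b), on $D,g$. Each Hamiltonian may depend on earlier outcomes.*

Case (a) covers GHZ states for $d\ge3$, and the branches $|0\rangle,|+\rangle$ for qubits. After a change of time unit, case (b) covers the qubit GHZ state with the Rydberg Hamiltonian simulated in Ref. [2].

**Theorem 2 (upper bound).** *There is an absolute constant $m_0$ with the following property. Let $d=2^m$ with $m\ge m_0$, and suppose $\ell_0=\lfloor t/2m^2\rfloor\ge1$. There is a distribution of nearest-neighbor chain Hamiltonians $H=\sum_xh_{x,x+1}$ with $\|h_{x,x+1}\|\le1$, and an unbiased single-shot estimator $\hat\rho$, such that*
$$\operatorname{Var}\operatorname{Tr}(O\hat\rho)\le5^{\lceil N/\ell_0\rceil}\operatorname{Tr}O^2$$
*for every state $\rho$ and every Hermitian $O$.*

Let $M_*(N,t)$ be the least number of copies that suffices to estimate the fidelity with any pure target within $1/4$, with probability $2/3$. The minimum is over all estimators and all ensembles of nearest-neighbor chain Hamiltonians with $\|h_{x,x+1}\|\le1$.

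**Corollary 3.** *For fixed $d=2^m$ with $m\ge m_0$, and all $N\ge2$ and $t\ge1$,*
$$c\,e^{cN/t}\le M_*(N,t)\le C\,e^{CN/t}.$$

The lower bound is Theorem 1(a), after rescaling time by a constant. The upper bound follows from Theorem 2 and Chebyshev's inequality. For $t<2m^2$ one uses $H=0$ and Eq. (3) below.

### B. Sample Complexity from Slow Modes

An *interaction* $\Phi$ is a list of terms $\Phi_X$ with specified supports. We identify it with its sum, and call it $k$-body if all supports have at most $k$ sites. Put $\|\Phi\|_x=\sum_{X\ni x}\|\Phi_X\|$, and let $|\Phi|_p$ be the $\ell^p$ norm of $x\mapsto\|\Phi\|_x$.

Let $\phi_\alpha=V|\alpha\rangle^{\otimes N}$ and $\phi_\beta=V|\beta\rangle^{\otimes N}$. The overlap of two readout distributions is
$$\mathcal A(\psi,\psi')=\mathbb E_{V'}\sum_b|\langle b|V'|\psi\rangle|\,|\langle b|V'|\psi'\rangle|\le\|\psi\|\|\psi'\|.$$

For Hermitian $Q$, let $Y(Q)=\langle\phi_\alpha|Q|\phi_\alpha\rangle-\langle\phi_\beta|Q|\phi_\beta\rangle$. It has mean zero, and the on-site second moments give
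$$\mathbb E\,Y(Q)^2=2\sum_X\frac{1-\chi^{|X|}}{(d+1)^{|X|}}\,\tau(Q_X^2).\tag{1}$$

**Proposition 4.** *Let $Q_1,\dots,Q_n$ be $k$-body interactions whose terms are Hermitian and traceless on every site of their support. For $a\in\mathbb R^n$, let $Q_a=\sum_ja_jQ_j$ be the concatenated list. Assume:*

1. *$|Q_a|_2^2\le K\|a\|_2^2$ and $|Q_a|_\infty\le K\|a\|_\infty$ for all $a$.*
2. *$\mathbb E\,Y(Q_j)^2\ge1/K$ for all $j$.*
3. *For every sign vector $\epsilon$, the commutator $[Q_\epsilon,H]$ equals a $2k$-body interaction $\mathcal J$ with $t^2|\mathcal J|_2^2\le\eta n$.*

*If $\eta\le\eta_0$, then $\mathbb E_V\,\mathcal A(U_0\phi_\alpha,U_0\phi_\beta)\le Ce^{-cn}$. The positive constants $\eta_0,c,C$ depend only on $K,k,d$.*

The proof is in Appendix A. We apply the proposition to long-wavelength modulations of the energy density, which are familiar slow operators [13]. In one dimension they exist for arbitrarily inhomogeneous couplings.

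**Lemma 5.** *Let $0\le a_x\le1$ and $T\ge1$. Every interval of $L=\lceil100T\rceil$ sites supports a real unit vector $f$ with*
$$\mathcal E(f):=\sum_x(f_xa_{x+1}-f_{x+1}a_x)^2\le T^{-2}.$$

*Proof.* By compactness we may assume $a_x>0$. Suppose the claim fails. Consider a subinterval of mass $w=\sum a_x^2$, and set $r=\lceil(4T^2w)^{1/3}\rceil$.

Take $f_x=q_xa_x$, where $q$ rises from 0 to 1 over the first $r$ bonds and falls to 0 over the last $r$. Choose its increments proportional to $(a_xa_{x+1})^{-2}$. By Jensen's inequality, each ramp contributes
$$\Big[\sum(a_xa_{x+1})^{-2}\Big]^{-1}\le w^2/r^3$$
to $\mathcal E(f)$. Since $\|f\|^2<T^2\mathcal E(f)\le w/2$, deleting $r$ sites at each end at least halves the mass.

Repeat this $h=\lceil\log_2(LT^2)\rceil$ times, starting from the whole interval. At most $16(T^2L)^{1/3}+2h\le L-3$ sites are deleted. Three consecutive sites of total mass at most $T^{-2}$ remain. The unit vector on the middle one has $\mathcal E\le T^{-2}$, a contradiction. ∎

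*Proof of Theorem 1.* In case (a), group the sites into cells of length $k$. Collect the components whose leftmost site lies in cell $x$ into $a_xe_x$, with $\|e_x\|=1$. If $a_x=0$, take for $e_x$ any traceless Hermitian one-site operator of norm one in that cell. Rescaling time by $k$ gives $a_x\le1$. For $Q=\sum_xf_xe_x$,
$$[Q,H]=\sum_x(f_xa_{x+1}-f_{x+1}a_x)[e_x,e_{x+1}].$$
Apply Lemma 5 in disjoint intervals, with $T$ a large multiple of $t$, and expand each $e_x$ into its components. Condition 1 is immediate. Condition 2 follows from Eq. (1) and $\tau(e_x^2)\ge d^{-2k}$. Condition 3 holds with $\eta=C(t/T)^2$.

In case (b), pack the cube with boxes of side $L$. In box $j$ take a function $0\le f_j\le L^{-D/2}$ that is maximal on the concentric box of half the side, vanishes outside box $j$, and has Lipschitz constant $CL^{-D/2-1}$. Let $f_j(X)$ be its mean over $X$, and put $Q_j=\sum_Xf_j(X)H_X$.

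The symmetric matrix $\sum_{X\ni x,y}\|H_X\|/|X|$ has row sums at most one, which gives condition 1. Eq. (1) gives condition 2. For $f=\sum_j\epsilon_jf_j$,
$$[Q_\epsilon,H]=\tfrac12\sum_{X\cap X'\neq\emptyset}\big(f(X)-f(X')\big)[H_X,H_{X'}]$$
has local norm at most $CL^{-D/2-1}$. Thus condition 3 holds with $\eta=C(t/L)^2$, and we take $L$ to be a large multiple of $t$.

In both cases $n\ge cN/t^D$, unless $N/t^D$ is bounded, when the theorem is trivial.

The single-copy records of $|\mathrm{cat}_+\rangle$ and $|\mathrm{cat}_-\rangle$ differ only through the interference term. Their total variation distance is therefore at most $\mathbb E_V\mathcal A\le Ce^{-cn}$, for every allowed $H$. Coupling the rounds one at a time bounds the distance of $M$ adaptive records by $MCe^{-cn}$. The two fidelities are $1$ and at most $2^{-N}$, so a successful estimator forces this distance to be at least $1/3$. ∎

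### C. Variance Estimation for Arbitrary States

Fix $H$, and let $d\ge3$. Following Ref. [2], the prior snapshot ensemble draws $b$ uniformly. Its moments are combinations of on-site replica permutations:
$$\mathbb E_{\rm prior}\,\hat\sigma^{\otimes p}=d^{-Np}\sum_{\pi\in S_p^N}c^{(p)}_\pi\,\pi,\qquad p=2,3.$$
Let $\operatorname{Fix}\pi$ be the set of sites where $\pi$ fixes the last replica, and define
$$B_2(A)=\sum_{\operatorname{Fix}\pi\cap A=\emptyset}c^{(2)}_\pi d^{|\operatorname{Fix}\pi|},\qquad B_3(A)=\sum_{\operatorname{Fix}\pi\cap A=\emptyset}|c^{(3)}_\pi|\,d^{|\operatorname{Fix}\pi|}.$$
The measurement channel multiplies $O_A$ by $d^{-N}B_2(A)$. This is the channel of Ref. [2] in the diagonal form of Ref. [14]. We call $\mathcal R(A)=B_3(A)/B_2(A)^2$ the *cost* of $A$.

**Lemma 6.** *Let $\mathcal S$ be any family of supports with $B_2(A)>0$, and let $\Delta=\sum_{A\in\mathcal S}d^NO_A/B_2(A)$. For every $\rho$, the estimator $\operatorname{Tr}(\hat\sigma\Delta)$ has mean $\sum_{A\in\mathcal S}\operatorname{Tr}(\rho O_A)$, and*
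$$\mathbb E\,[\operatorname{Tr}(\hat\sigma\Delta)]^2\le\sum_{A\in\mathcal S}\mathcal R(A)\operatorname{Tr}O_A^2.\tag{2}$$

*Proof.* The mean follows from the form of the channel. The second moment equals $d^{-2N}\sum_\pi c^{(3)}_\pi\operatorname{Tr}[(\rho\otimes\Delta\otimes\Delta)\pi]$.

We use the *network bound*: a closed tensor network with no edge from a tensor to itself is at most the product of the Hilbert–Schmidt norms of its tensors. This follows by contracting two tensors at a time and applying Cauchy–Schwarz.

Let $F_a$ be the set of sites where replica $a$ is fixed. Every marginal of $\rho$ has Hilbert–Schmidt norm at most one, so
$$|\operatorname{Tr}[(\rho\otimes\Delta\otimes\Delta)\pi]|\le\tfrac12\big(\|\operatorname{Tr}_{F_2}\Delta\|_2^2+\|\operatorname{Tr}_{F_3}\Delta\|_2^2\big).$$
By replica symmetry the two terms give equal sums. Finally, $\|\operatorname{Tr}_F\Delta\|_2^2=d^{|F|}\sum_{A\cap F=\emptyset}\|\Delta_A\|_2^2$. ∎

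The cost is multiplicative over decoupled subsystems. For a single *idle* qudit, on which $H$ vanishes, $c^{(2)}_\pi=d/(d+1)$ and $c^{(3)}_\pi=d^2/[(d+1)(d+2)]$. Hence
$$\mathcal R(\{x\})=\frac{4(d+1)}{d+2}\le4,\qquad \mathcal R(\emptyset)=\frac2{d+1}.\tag{3}$$

## III. An Optimal Protocol from the Critical Ising Chain

### A. A Single Segment

Regard a segment of $\ell\le\ell_0$ qudits as a chain of $m\ell$ qubits. We call the segment *active* if it evolves under
$$H=\frac{2m\ell+1}{8t}\Big(\sum_{a=1}^{m\ell}Z_a+\sum_{a=1}^{m\ell-1}X_aX_{a+1}\Big).\tag{4}$$
The prefactor is at most $1/(4m)$, so the qudit bond terms have norm at most one.

Given a support $A$, call the sites outside $A$ *holes*. An interval is *heavy* if at least half of its sites are holes. We say that $A$ is *good* on a segment of length $\ell$ if, for every $r\ge1$, the segment contains at most $\ell d^{-r/10}$ heavy intervals of length $r$.

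**Proposition 7.** *If $A$ is good on an active segment, then $B_2(A)=1+o(1)$ and $B_3(A)\le4+o(1)$ as $m\to\infty$, uniformly in $\ell$ and $A$. In particular, $\mathcal R(A)\le4.5$ for large $m$.*

Appendix B derives this from two entanglement properties of the Ising evolution, which are proved in Appendices C and D.

### B. Random Segmentation and Reconstruction

Supports with too many heavy intervals are handled by leaving those intervals idle. The protocol is as follows.

> 1. Divide the chain into $\lceil N/\ell_0\rceil$ blocks of length at most $\ell_0$.
> 2. Independently in each block, choose a partition into decoupled segments, each labeled active or idle. Give each labeled partition probability $\frac1{10}\prod_I(4|I|^2)^{-1}$. Give all remaining probability to the single active segment.
> 3. Run the quench for the resulting setting $\mathsf s$, which has probability $p_{\mathsf s}$, and record $\hat\sigma$.
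> 4. Assign each support $A$ in advance to a setting $\mathsf s(A)$ that minimizes $\mathcal R_{\mathsf s}(A)/p_{\mathsf s}$. Output
> $$\hat\rho=\frac{d^N}{p_{\mathsf s}}\sum_{A:\,\mathsf s(A)=\mathsf s}\frac{\hat\sigma_A}{B_{2,\mathsf s}(A)}.$$

Since $2\sum_r(4r^2)^{-1}<1$, the products in step 2 are probabilities of disjoint events for a renewal process. They sum to at most one. Each block is therefore a single uniform Ising chain with probability at least $0.9$.

*Proof of Theorem 2.* By Lemma 6, $\hat\rho$ is unbiased and
$$\mathbb E\,[\operatorname{Tr}(O\hat\rho)]^2\le\sum_A\min_{\mathsf s}\frac{\mathcal R_{\mathsf s}(A)}{p_{\mathsf s}}\operatorname{Tr}O_A^2 .$$
The minimum factorizes over blocks, so it suffices to bound it by 5 on one block.

Fix $A$. For an interval $I$, let $\mathcal V(I)$ be the minimum, over its labeled partitions, of $\prod_{I'}4|I'|^2\,\mathcal R_{I'}(A\cap I')$. If $A$ is good on $I$, then $\mathcal V(I)\le18|I|^2$ by Proposition 7. We show by induction on $|I|$ that $\mathcal V(I)\le1/2$ otherwise.

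If $A$ is not good on $I$, then for some $r$ there are more than $|I|d^{-r/10}$ heavy intervals of length $r$. A greedy choice gives $h\ge1$ disjoint ones with $|I|/h<rd^{r/10}$. Make them idle. By Eq. (3), each has cost at most $(8/d)^{r/2}$.

At most $2h$ shorter intervals remain. The product of their lengths is at most $(1+|I|/2h)^{2h}\le(rd^{r/10})^{2h}$. By induction each has $\mathcal V\le18(\text{length})^2$. Hence
$$\mathcal V(I)\le\Big[18^2\,(rd^{r/10})^4\cdot4r^2(8/d)^{r/2}\Big]^h\le\tfrac12$$
for large $d$, uniformly in $r$.

A good block thus contributes at most $4.5/0.9=5$, and any other block at most $10\cdot\frac12=5$. ∎

## IV. Summary and Discussions

A time-independent local Hamiltonian retains about one slow mode in each region of linear size $t$. A locally scrambled readout partly measures every such mode, and each one multiplies the cost of observing macroscopic coherence by a constant. On chains of large fixed local dimension, the Ising protocol shows that this is the only obstruction, up to the constant in the exponent.

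The lower bound uses the final random layer and the absence of ancillas. It does not apply to the ancilla-assisted schemes of Refs. [7, 8], or to a readout basis matched to $H$. The upper bound concerns sample complexity, and we make no claim about efficient classical post-processing. Our proof needs a very large $m_0$, which we have not optimized.

It remains open whether the lower bound is attained with single-qubit gates, or in dimensions $D\ge2$. For a diffusive chain, counting slow modes suggests the larger cost $e^{cN/\sqrt t}$, but we have not proved this. If it holds, integrable dynamics is better than generic chaotic dynamics for this task.

## Appendix A: Slow Modes Reveal the Branch

### 1. Exponential moments

Let $Q$ be $k$-body and $\Phi$ be $r$-body. Expanding their commutator term by term gives
$$\|[Q,\Phi]\|_x\le2r|Q|_\infty\|\Phi\|_x+2\sum_y\sum_{X\ni x,y}\|Q_X\|\,\|\Phi\|_y.$$
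Hence $|[Q,\Phi]|_p\le2(r+k)|Q|_\infty|\Phi|_p$ for $p=1,2$. Summing the commutator series, for $r\le2k$ and $|\mu||Q|_\infty\le1/(4k)$,
$$|e^{\mu Q}\Phi e^{-\mu Q}|_p\le8|\Phi|_p.\tag{A1}$$
For $r\le k$ we also have $|[Q,\Phi]|_1\le4k\sum_x\|Q\|_x\|\Phi\|_x$. Integrating (A1) gives
$$\|e^{\mu Q}\Phi e^{-\mu Q}-\Phi\|\le C|\mu|\sum_x\|Q\|_x\|\Phi\|_x.\tag{A2}$$

**Lemma 8.** *Let $W=\bigotimes_xW_x$ be a product of isometries, $\hat Q$ a $k$-body interaction with Hermitian terms on its output, and $Q=W^\dagger\hat QW$. If $|\mu||\hat Q|_\infty\le1/(4k)$, then*
$$\|e^{\mu\hat Q}We^{-\mu Q}\|\le\exp(C\mu^2|\hat Q|_2^2).$$

*Proof.* Put $P_x=W_xW_x^\dagger$, $P_X=\prod_{x\in X}P_x$ and $\tilde Q=\sum_XP_X\hat Q_XP_X$, so that $\tilde QW=WQ$.

The vector $\xi=e^{\mu\hat Q}We^{-\mu Q}\psi$ is fixed by $e^{\mu\hat Q}P_xe^{-\mu\hat Q}$. By (A2), $\|(1-P_x)\xi\|\le C|\mu|\|\hat Q\|_x\|\xi\|$. Therefore
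$$|\langle\xi|\hat Q-\tilde Q|\xi\rangle|\le2\|\xi\|\sum_X\|\hat Q_X\|\sum_{x\in X}\|(1-P_x)\xi\|\le C|\mu||\hat Q|_2^2\|\xi\|^2.$$
Since $\partial_\mu\xi=(\hat Q-e^{\mu\hat Q}\tilde Qe^{-\mu\hat Q})\xi$, another use of (A2) gives $|\partial_\mu\log\|\xi\||\le C|\mu||\hat Q|_2^2$. Integrate in $\mu$. ∎

With one-dimensional inputs, the lemma gives concentration in any product state $\phi$ (compare Ref. [15]):
$$\|e^{\mu(Q-\langle Q\rangle_\phi)}\phi\|\le\exp(C\mu^2|Q|_2^2).\tag{A3}$$
It also applies to the readout isometry $(W\psi)(V',b)=\langle b|V'|\psi\rangle$. There we take $\hat Q_X$ to be multiplication by $(d+1)^{|X|}\langle b|V'Q_XV'^\dagger|b\rangle$, the usual on-site shadow estimator of $Q_X$.

**Lemma 9.** *Let $Q$ be Hermitian and $k$-body, with $[Q,H]$ equal to a $2k$-body interaction $\mathcal J$. If $|\mu||Q|_\infty\le1/(4k)$, then*
$$\tau\big(e^{2\mu Q}U_0e^{-2\mu Q}U_0^\dagger\big)\le\exp(C\mu^2t^2|\mathcal J|_2^2).$$

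*Proof.* The left side is $\tau(e^Ge^{G^\dagger})$ with $G=-ite^{\mu Q}He^{-\mu Q}$. Bernstein's inequality [16] states that $\tau(e^Ge^{G^\dagger})\le\tau(e^{G+G^\dagger})$ for every matrix $G$. Here
$$\Phi:=G+G^\dagger=-it\int_{-\mu}^{\mu}e^{sQ}\mathcal Je^{-sQ}\,ds$$
is traceless, and $|\Phi|_2\le16|\mu|t|\mathcal J|_2$ by (A1).

We finish with the martingale argument of Ref. [17]. Let $\tau_{>x}$ and $\tau_{\ge x}$ be normalized partial traces. The increment $(\tau_{>x}-\tau_{\ge x})\Phi$ has norm at most $2\|\Phi\|_x$ and zero partial trace on $x$. The normalized partial trace of its exponential is therefore at most $\cosh(2\|\Phi\|_x)$. Applying the Golden–Thompson inequality site by site gives $\tau(e^\Phi)\le e^{2|\Phi|_2^2}$. ∎

### 2. Proof of Proposition 4

We may assume that $n$ is large.

*Choice of a charge.* Write $Y_j=Y(Q_j)$. Changing $V_x$ changes $a\cdot Y$ by at most $4\|Q_a\|_x$. The bounded-difference inequality gives $\mathbb Ee^{a\cdot Y}\le e^{2K\|a\|^2}$. Thus $\mathbb EY_j^4\le C$, and condition 2 implies $\mathbb E|Y_j|\ge y$ for a constant $y>0$.

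Except with probability $Ce^{-cn}$, we have $\sum_j|Y_j|\ge3yn/4$ and $\sum_jY_j^2\le Cn$. The first statement follows from bounded differences. The second follows from the exponential bound and a $1/2$-net of the unit sphere.

Fix a constant $0<\lambda<1$, and set $\theta=\lambda y/16$ and $\mu=\lambda^2/\theta$. Choose $\lambda$ small enough that $\mu K\le1/(4k)$. Given $V$, draw independent signs $\epsilon_j$ with mean $\lambda\operatorname{sgn}Y_j$. Let $Q=Q_\epsilon$, with expectations $q_\alpha,q_\beta$ in the two branches. By Hoeffding's inequality,
$$q_\alpha-q_\beta=\epsilon\cdot Y\ge8\theta n\tag{A4}$$
except with probability $Ce^{-cn}$.

Let $\mathbb E_0$ refer to the law in which $\epsilon$ is uniform and independent of $V$. The density of our law with respect to it has second moment at most $e^{\lambda^2n}$.

*The charge survives the evolution.* For $a\in\mathbb Z$, let $\Pi_a$ project onto $Q\le a\theta n$, and put
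$$\Omega=\sum_a\|(1-\Pi_{a+1})U_0\Pi_a\phi_\beta\|^2.$$
Under $\mathbb E_0$, the state $\phi_\beta$ averages to the maximally mixed state. Let $\omega$ be the change between measurements of $Q$ before and after $U_0$ in that state. The number of indices $a$ that contribute is at most
$$\frac{\omega}{\theta n}\,\mathbf 1[\omega>\theta n]\le e^{2\mu(\omega-\theta n)}.$$
Lemma 9 therefore gives $\mathbb E_0\Omega\le\exp(-2\lambda^2n+C\mu^2\eta n)$. For small $\eta$, Cauchy–Schwarz yields $\mathbb E\sqrt\Omega\le e^{-\lambda^2n/4}$ under our law.

Choose $a$ with $q_\beta+\theta n\le a\theta n<q_\beta+2\theta n$. By (A3), $\|(1-\Pi_a)\phi_\beta\|\le e^{-cn}$. Hence $U_0\phi_\beta$ is within $e^{-cn}+\sqrt\Omega$ of the vector $\psi_\beta=\Pi_{a+1}U_0\phi_\beta$, which is supported on $Q\le q_\beta+3\theta n$. The same argument with $-Q$ approximates $U_0\phi_\alpha$ by a vector $\psi_\alpha$ supported on $Q\ge q_\alpha-3\theta n$.

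*The readout sees the charge.* On the event (A4), Cauchy–Schwarz and Lemma 8 give, for a small constant $\kappa$,
$$\mathcal A(\psi_\alpha,\psi_\beta)\le\|e^{-\kappa\hat Q}W\psi_\alpha\|\,\|e^{\kappa\hat Q}W\psi_\beta\|\le e^{C\kappa^2n-2\kappa\theta n}\le e^{-cn}.$$
Replacing either argument of $\mathcal A$ changes it by at most the norm of the difference. Averaging completes the proof. ∎

## Appendix B: From Entanglement Features to Moments

From here on, $c,C$ are absolute constants, $m$ is large, and $o(1)$ is uniform in $\ell$ and $A$. Set
$$\delta=d^{-1/1000},\qquad v=d^{-1/2}.$$

Let $\Psi$ be the state obtained by applying $U_0^\dagger$ to half of a maximally entangled state. It has $\ell$ input qudits, on which $U_0^\dagger$ acts, and $\ell$ output qudits. Expand $|\Psi\rangle\langle\Psi|=d^{-2\ell}\sum_X\Gamma_X$ into components, and put $\zeta(X)=\tau(\Gamma_X^2)$. The entanglement feature of $\Psi$, that is, the purity of $X$, is
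$$\mathcal W(X)=d^{-|X|}\sum_{X'\subseteq X}\zeta(X').$$

Fix a good $A$. Let $u_x=36$ on the input holes and $u_x=v$ on all other sites. Appendices C and D prove
$$\mathcal W(X)\le d^{-|X|/16}\quad\text{for }|X|\le\ell,\tag{B1}$$
$$\mathcal Z:=\sum_{|X|\le\delta\ell}\zeta(X)\prod_{x\in X}u_x=1+o(1).\tag{B2}$$
We now deduce Proposition 7.

For $p=2,3$ and $\pi\in S_p^{2\ell}$, let $F(\pi)=\langle\Psi^{\otimes p}|\pi^{-1}|\Psi^{\otimes p}\rangle$. Let $G(\pi,\pi')=d^{-p}\operatorname{Tr}(\pi^{-1}\pi')$ be the one-site Gram matrix. Its off-diagonal entries are at most $1/d$, so $\|G^{-1}\|_{1\to1}\le(1-5/d)^{-1}$.

The on-site twirl of $|\Psi\rangle\langle\Psi|^{\otimes p}$ is $d^{-2\ell p}\sum_\pi\hat c_\pi\pi$, where $\hat c=(G^{-1})^{\otimes2\ell}F$. Projecting the outputs onto $|b\rangle$ shows that $c^{(p)}$ is the sum of $\hat c$ over the output permutations.

*Nearly uniform permutations.* Expand $F$ over tuples $(X_1,\dots,X_p)$ of components, and let $Y$ be their union. The corresponding term is $\prod_{x\notin Y}G(\pi_x,\mathrm{id})$ times
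$$f(\pi_Y)=\tau\big[(\Gamma_{X_1}\otimes\cdots\otimes\Gamma_{X_p})\pi_Y^{-1}\big].$$
Tracelessness makes $f$ vanish whenever a tensor is contracted with itself. In particular, $f=0$ unless every $x\in Y$ lies in at least two sets $X_a$ and has $\pi_x\ne\mathrm{id}$. A site lying in $j$ of the sets produces at most $p-j$ closed identity loops. The network bound therefore gives
$$|f|\le\prod_a\big(d^{-|X_a|}\zeta(X_a)\big)^{1/2}.$$
The coefficient vector of this term is supported on permutations equal to the identity outside $Y$. Its $\ell^1$ norm is at most $12^{|Y|}\max|f|$.

Let $F_{\rm id}$ be the sum of the terms with $|Y|\le\delta\ell$. It equals $F$ whenever $\pi$ differs from the identity on at most $\delta\ell$ sites. Put $\omega_x=d$ on the input holes and $\omega_x=d^{1/4}$ elsewhere. We claim
$$\sum_{\text{tuples},\;0<|Y|\le\delta\ell}\|\text{coefficient vector}\|_1\prod_{x\in Y}\omega_x\le\mathcal Z^{p/2}-1=o(1).\tag{B3}$$

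Indeed, each summand is at most $\prod_ag(X_a)$, where
$$g(X)^2=\mathbf 1[|X|\le\delta\ell]\;\zeta(X)\prod_{x\in X}\frac{12\omega_x}d.$$
For $p=2$ we have $X_1=X_2$, and (B3) follows. For $p=3$, split $Y$ into sets $Y_{12},Y_{13},Y_{23},Y_{123}$ according to which $X_a$ contain each site. At fixed $Y_{123}$ the sum is the trace of a product of three matrices. Bound it by their Hilbert–Schmidt norms and then sum over $Y_{123}$. This gives $\big(\sum_X3^{|X|}g(X)^2\big)^{3/2}\le\mathcal Z^{3/2}$. Removing the empty tuple proves (B3).

For each $\pi_0\in S_p$, acting on all sites, put $F_{\pi_0}(\pi)=F_{\rm id}(\pi_0^{-1}\pi)$. Since $\Psi^{\otimes p}$ is symmetric, $F_{\pi_0}=F$ within Hamming distance $\delta\ell$ of $\pi_0$.

*The remainder.* Let $j_0=\lfloor\delta\ell\rfloor+1$, and let $|\pi|$ count the non-identity sites. Applying $G^{\otimes2\ell}$ to the coefficients in (B3) gives
$$\sum_\pi|F_{\rm id}(\pi)|\,d^{|\pi|/4}\le2(1+5d^{-3/4})^{2\ell}.$$
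As $\ell<j_0/\delta$, this implies $\sum_{|\pi|\ge j_0}|F_{\rm id}(\pi)|\le d^{-j_0/5}$.

Now let $\pi$ have distance $j\ge j_0$ from the nearest uniform $\pi_0$. For some replica $a$, both $X=\{x:\pi_x(a)=\pi_0(a)\}$ and its complement have at least $j/6$ sites. Contract the corresponding ket and bra first. The network bound and (B1) give
$$|F(\pi)|\le\mathcal W(X)^{1/2}\le d^{-j/192}.$$
There are at most $6(10e/\delta)^j$ such permutations. Altogether,
$$\Big\|F-\sum_{\pi_0}F_{\pi_0}\Big\|_1\le Cd^{-j_0/400}.$$

Passing to coefficients costs a factor $e^{C\ell/d}$. There are at most $\ell d^{-1/10}$ holes, so the weights in $B_p(A)$ cost at most $d^{\ell d^{-1/10}}$. Using $\ell<j_0/\delta$ again, the remainder contributes $o(1)$.

*Conclusion.* If $\pi_0$ fixes the last replica, then $F_{\pi_0}$ contributes nothing to $B_p(A)$, because $|A|>\delta\ell$. Otherwise the weight of each term is at most $\prod_{x\in Y}\omega_x$, and (B3) shows that the contribution is $1+o(1)$. There is one such $\pi_0$ for $p=2$ and there are four for $p=3$. ∎

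## Appendix C: Majorana Propagator and Purities

Let $n=2m\ell$, $\nu=n+1$ and $T=\nu/2$. Introduce the Jordan–Wigner operators $\gamma_{2a-1}=Z_1\cdots Z_{a-1}X_a$ and $\gamma_{2a}=Z_1\cdots Z_{a-1}Y_a$.

Under Eq. (4), in rescaled time, they obey $\dot\gamma_i=(\gamma_{i-1}-\gamma_{i+1})/2$ with $\gamma_0=\gamma_\nu=0$, and the total duration is $T$. Thus $U_0^\dagger\gamma_iU_0=\sum_jR_{ij}\gamma_j$ with $R\in SO(n)$. Writing $J_r=J_r(T)$ for Bessel functions, the method of images gives
$$\begin{aligned}R_{ij}&=\sum_{w\in\mathbb Z}(-1)^w\big[J_{i-j+2w\nu}-(-1)^jJ_{i+j+2w\nu}\big]\\&=J_{i-j}-(-1)^jJ_{i+j}+(-1)^jJ_{i+j-2\nu}+O(e^{-cn}).\end{aligned}\tag{C1}$$
The last step uses $|J_r|\le(e/4)^{|r|}$ for $|r|\ge2T$.

**Lemma 10.** *For large $n$ the following hold.*

*(i) $\sum_{j\in S}R_{ij}^2\le C\sqrt{|S|/n}$ for all $i$ and $S$.*

*(ii) For $g\ge1$,*
$$\sum_i(R_{ij}R_{i+g,j'}-R_{i+g,j}R_{ij'})^2\le\frac{Cg^2}{n}\,\kappa(j,j'),\qquad \kappa(j,j')=1+\log\frac n{1+|j+j'-\nu|}.$$

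*(iii) If $a,b\in\{0,1\}^n$ contain $h$ ones in total, then*
$$\sum_{ij}R_{ij}^2(a_i-b_j)^2\ge\tfrac18\min(h,2n-h).$$

*Proof.* Put $e(x)=[n(1+|x|)]^{-1/2}$. For $0\le r\le4T$,
$$J_r^2\le Ce(r-T),\qquad |J_{r+1}-J_r|\le Cn^{-1/2}.\tag{C2}$$
Both follow from van der Corput's lemma [18] for $J_r=\frac1{2\pi}\int_{-\pi}^\pi e^{i(rk-T\sin k)}dk$. The region $|k|\ge2\pi/3$ contributes $O(1/T)$. Elsewhere the second derivative of the phase has size at least $cT|k|$.

For the first bound, when $|r-T|\ge T^{1/3}$, use the first-derivative test on $k^2\le|r-T|/T$ and the second-derivative test outside. For smaller $|r-T|$, estimate the region $|k|\le T^{-1/3}$ trivially. For the second bound, the amplitude $e^{ik}-1$ makes the range $|k|\sim2^{-a}$ contribute $O(T^{-1/2}2^{-a/2})$, which is summable. Negative orders follow from $J_{-r}=(-1)^rJ_r$.

(i) Sum the first bound in (C2) over $S$.

(ii) Split column $j$ of (C1) into a part $f_+$ of nonnegative Bessel orders and a part $f_-$ of negative orders. Absorb the exponentially small error in $f_+$. Then
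$$|f_\pm(i+1)\mp f_\pm(i)|\le Cn^{-1/2},\qquad f_\pm(i)^2\le C\sum_xe(i-x).$$
The centers $x$ are $j+T$ and $T-j$ for $f_+$. They are $j-T$ and $3T-j$ for $f_-$.

For parts $f,f'$ of the two columns with the same sign $\sigma$, the minor equals
$$f(i)\,[f'(i+g)-\sigma^gf'(i)]-[f(i+g)-\sigma^gf(i)]\,f'(i).$$
Its square sums to at most $Cg^2/n$. For opposite signs, use
$$\sum_ie(i-x)\,e(i+g-x')\le\frac{Cg}n\Big(1+\log_+\frac n{1+|x-x'|}\Big).$$
Centers of opposite type are at distance at least $|j+j'-\nu|$. This proves (ii).

(iii) We first show that the doubly stochastic matrix $(R_{ij}^2)$ has norm at most $3/4$ on vectors of mean zero.

Extend such a vector evenly to $\mathbb Z_{2\nu}$, with zeros at $0$ and $\nu$. Up to $O(e^{-cn})$, the three squared terms of (C1) act as convolution with $J_r^2$. By the addition theorem [19], its nonconstant modes have eigenvalues $J_0(\nu\sin\frac{\pi a}{2\nu})$, for $0<a<2\nu$. These arguments are at least $3/2$, where $|J_0|\le0.52$.

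For the cross terms, Neumann's formula [19] gives
$$J_{i-j}J_{i+j}=\frac2\pi\int_0^{\pi/2}J_{2i}(2T\cos\vartheta)\cos(2j\vartheta)\,d\vartheta .$$
The cosines are orthogonal. The squared norm of this matrix is therefore at most a constant times the norm of the integral kernel
$$\sum_{i\in\mathbb Z}J_{2i}(x)J_{2i}(x')=\tfrac12[J_0(x-x')+J_0(x+x')],$$
where $x=2T\cos\vartheta$ and $x'=2T\cos\vartheta'$. Its Hilbert–Schmidt norm tends to zero by dominated convergence. The second cross term is the mirror image of this one, and the third is exponentially small. This proves the bound $3/4$.

Separating the means of $a$ and $b$ now gives
$$\sum_{ij}R_{ij}^2(a_i-b_j)^2\ge\tfrac14\min_\lambda\big(\|a-\lambda\|^2+\|b-\lambda\|^2\big)=\frac{h(2n-h)}{8n},$$
which implies (iii). ∎

*Proof of (B1).* Identify Pauli operators, up to phase, with subsets of the $n$ Majorana indices. For an input set $P$ and an output set $P'$, the squared expectation in $\Psi$ is $(\det R_{P'P})^2$. It is zero if the sizes differ.

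Assign angles $\vartheta_j$ to the inputs and $\vartheta'_i$ to the outputs. Put $w(P)=\prod_{j\in P}\sin\vartheta_j\prod_{j\notin P}\cos\vartheta_j$, and define $w'$ likewise. The Laplace expansion and Jacobi's identity for complementary minors give
$$\begin{aligned}\sum_{P,P'}w(P)w'(P')(\det R_{P'P})^2&=\det\big[R_{ij}\cos(\vartheta_i'-\vartheta_j)\big]\\&\le\exp\Big[-\tfrac12\sum_{ij}R_{ij}^2\sin^2(\vartheta'_i-\vartheta_j)\Big].\end{aligned}\tag{C3}$$
The inequality is $(\det B)^2\le e^{\operatorname{Tr}BB^T-n}$.

A Pauli operator supported in $X$ contains either all or none of the Majoranas in each maximal interval outside $X$. It contains none if that interval reaches the right end. There are thus at most $2^{|X|}$ such patterns.

For each pattern use the angle $0$ on empty intervals, $\pi/2$ on full intervals, and $\pi/4$ inside $X$. The nonzero weights $ww'$ equal $d^{-|X|}$. By (C3) and Lemma 10(iii), for $|X|\le\ell$,
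$$\mathcal W(X)\le(2e^{-m/16})^{|X|}\le d^{-|X|/16}.\qquad∎$$

Using only the angles $0$ and $\pi/2$ also gives
$$(\det R_{P'P})^2\le e^{-s/8},\qquad s=\min(|P|,n-|P|).\tag{C4}$$

## Appendix D: Low-Weight Correlations

We prove (B2). Let $u^P$ be the product of $u_x$ over the qudit support of $P$, and define $v^{P'}$ similarly. Then
$$\mathcal Z=\sum u^Pv^{P'}(\det R_{P'P})^2,$$
where the sum runs over pairs of total qudit weight at most $\delta\ell$. We organize it by the number $s$ in (C4).

For $s=0$ only the identity contributes, since the full Majorana set has weight $\ell$. If $\delta\ell<1$ there are no other terms. Otherwise the total of $u^Pv^{P'}$ is at most $(72e\,d^2/\delta)^{\delta\ell}\le2^{2\delta n}$. By (C4), the terms with $s>\sqrt\delta\,n$ sum to $o(1)$.

Fix $1\le s\le\sqrt\delta\,n$, and set $z=\sqrt{s/n}\le\delta^{1/4}$. Let $(S,S')$ be $(P,P')$ or the pair of complements, whichever has size $s$. The squared determinant is unchanged. The two cases obey the same bounds.

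### 1. Clusters

Consider the cuts between qudits, including the two walls. Call a cut *open* if the number of elements of $S$ to its right is odd in the direct case, or even in the complement case. A qudit is outside the support in exactly two situations:

- it contains no element of $S$, and both adjacent cuts are closed;
- it is filled by $S$, and both adjacent cuts are open.

Split the chain at the closed cuts and discard the pieces without elements. The remaining pieces are *clusters*. At most two of them touch an open wall, and we call these *wall clusters*. Every other cluster is a *bulk cluster*. It has at least two elements, and its first and last elements lie in its end qudits, which belong to the support. In any cluster, a qudit without elements belongs to the support. The same definitions apply to $S'$.

### 2. Sum over outputs

Let $K=R\Pi_SR^T$, where $\Pi_S$ projects onto $S$. Then $(\det R_{S'S})^2$ is the principal minor of $K$ on $S'$. By Fischer's inequality it is at most a product of smaller principal minors. We keep a $2\times2$ minor for the first and last elements of each bulk cluster. Every other element contributes $K_{ii}\le Cz$, by Lemma 10(i).

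Extract a factor $m^2z$ from each element. A qudit containing neither of the two distinguished elements then has total weight at most
$$v+(1+C/m^2)^{2m}-1\le\tfrac14.$$
Thus the wall clusters at each wall sum to at most one. By the Cauchy–Binet formula and Lemma 10(ii), the bulk clusters sum to at most
$$\frac{Cv}{m^4z^2}\sum_{g\ge1}4^{-g/2m}\,\frac{g^2}n\sum_{j,j'\in S}\kappa(j,j')\le\frac vs\sum_{j,j'\in S}\kappa(j,j').$$
Dropping the disjointness of clusters and the constraint $|S'|=s$ gives
$$\begin{aligned}\sum_{S'}v^{P'}(\det R_{S'S})^2&\le4(m^2z)^s\exp\Big[\frac vs\sum_{j,j'\in S}\kappa(j,j')\Big]\\&\le(Cm^2z)^s\sum_{j'\in S}\prod_{j\in S}\varphi(j,j'),\end{aligned}\tag{D1}$$
where
$$\varphi(j,j')=\Big(\frac{2n}{s+|j+j'-\nu|}\Big)^v,\qquad 1\le\varphi\le\varphi_*:=2z^{-2v}.$$
The last step bounds the average over $j'$ by its maximum. It also uses $\sum\log\frac{s+|x|}{1+|x|}\le Cs$ for any $s$ distinct integers $x$.

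### 3. Sum over inputs

Put $y=m^3z$. We show that
$$\Xi_s:=\sum_{|S|=s}u^P\sum_{j'\in S}\prod_{j\in S}y\,\varphi(j,j')\le3s(1+s)^2e^s.\tag{D2}$$
We call $j'$ the *marked* element.

Summed over its possible elements, a qudit in a cluster has weight at most
$$u_x+36\big[(1+y\varphi_*)^{2m}-1\big]\le u_x':=u_x+\delta^{1/20}.$$
For an interval $I$ let $\Lambda(I)=\prod_{x\in I}u'_x$. Treating heavy and non-heavy intervals separately, the goodness of $A$ gives
$$\sum_I\big(4^{|I|}\Lambda(I)\big)^4\le\ell\sum_{r\ge1}148^{4r}\big[d^{-r/10}+(4\delta^{1/10})^r\big]\le\ell\,\delta^{1/20}.\tag{D3}$$

*Bulk clusters without the mark.* Fix $j'$. The clusters with first and last elements $j_1,j_2$, spanning the interval $I$, have total weight at most
$$4y^2\varphi(j_1,j')\varphi(j_2,j')\Lambda(I).$$
We have $\sum_j\varphi(j,j')^4\le Cn$. Hölder's inequality with exponents $4$ and $4/3$, together with (D3), bounds the sum over $j_1,j_2$ by
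$$m^C\delta^{1/80}y^2n\le s.$$

*A bulk cluster with the mark.* There are at most $2m|I|$ choices of $j'$. Moreover, $\varphi(j_a,j')\le(Cm|I|)^v\varphi(j_1,j_1)$ for $a=1,2$. Since $\sum_j\varphi(j,j)^4\le Cn$, the same use of Hölder's inequality bounds the total by $s$.

*Wall clusters.* Mark one element. Its qudit has weight at most $72y\varphi_*\delta^{-1/20}u_x'$. By (D3), $\Lambda(I)\le4^{-|I|}n^{1/4}$. The sum at one wall, including the choice of the mark, is therefore at most
$$m^C\delta^{-1/20}z^{1-2v}n^{1/4}=m^C\delta^{-1/20}z^{1/2-2v}s^{1/4}\le s.$$
Every wall cluster has an element, so this also bounds the unmarked sum.

In $\Xi_s$, the marked cluster contributes at most $3s$. The remaining bulk clusters contribute at most $e^s$, and the remaining wall clusters at most $(1+s)^2$. This proves (D2).

Combining (D1) and (D2), the terms with $1\le s\le\sqrt\delta\,n$ contribute at most
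$$2\sum_{s\ge1}(C/m)^s\,\Xi_s=O(1/m)$$
to $\mathcal Z$. This proves (B2), and completes the proofs of Proposition 7 and Theorem 2. ∎
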